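# STEP SIZES ALONE GIVE NESTEROV'S RATE AFTER A FIXED LIFTING OF THE SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper concerns the speed of the momentum-free gradient algorithm for the split feasibility problem (SFP). It is known that predetermined nonnegative step sizes cannot give gradient descent Nesterov's rate on smooth convex functions. We show that a fixed reformulation removes this obstruction. Adding two slack vectors and two scalar tolerances turns any SFP into an equivalent SFP that depends on neither the accuracy nor the number of iterations. If the SFP is consistent, then $6n$ gradient steps on the new problem, from an explicit starting point and with positive step sizes depending only on $n$, reduce the proximity function to the optimal order $O(n^{-2})$. With a Tikhonov term, the outputs also converge to the minimum-norm solution. The same step sizes work for a lifting of any smooth convex function, provided that a bound on the norm of a minimizer is known.

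**Key words:** *gradient algorithm, split feasibility problem, minimum-norm solution, step-size acceleration, slack variables*

**Mathematics Subject Classification:** *90C25, 90C60, 65K05*

## 1 Introduction

Let $C\subset\Re^N$ and $Q\subset\Re^M$ be nonempty, closed and convex, and let $A\in\Re^{M\times N}$. The split feasibility problem (SFP) of Censor and Elfving [6] asks for a point $x$ such that

$$x\in C\quad\text{and}\quad Ax\in Q. \tag{1.1}$$

It is called consistent if such a point exists. The standard method is Byrne's CQ algorithm [5], which Xu [17] regularized in order to reach the minimum-norm solution $\tilde x$. Qu and Liu [15] moved both constraints into the objective. They introduced

$$f(x)=\tfrac12\|(I-P_C)x\|^2+\tfrac12\|(I-P_Q)Ax\|^2,\qquad f_\alpha(x)=f(x)+\tfrac\alpha2\|x\|^2, \tag{1.2}$$

and proved that the gradient algorithm

$$x^{j+1}=x^j-\gamma_j\nabla f_{\alpha_j}(x^j) \tag{1.3}$$

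converges to $\tilde x$ for suitable small $\gamma_j$ and $\alpha_j$.

How fast can an algorithm of the form (1.3) be? Put $L=1+\|A\|^2$ and $\kappa=(L+\alpha)/\alpha$. For fixed $\alpha$, the analysis in [15] guarantees linear convergence with time constant $O(\kappa^2)$. Nesterov's inertial methods [14] have time constant $O(\sqrt\kappa)$, and they reduce $f$ to $O(K^{-2})$ in $K$ steps. The latter order is optimal in high dimension, even for linear equations [13].

For quadratic functions, step sizes alone achieve accelerated rates, an idea that goes back to Young [19]. For general smooth convex functions, Altschuler and Parrilo [2] obtained the rate $K^{-\mu}$ and the time constant $\kappa^{1/\mu}$, where $\mu=\log_2(1+\sqrt2)\approx1.272$; see also [9]. Ma and Chen [12] proved that predetermined nonnegative steps cannot give $K^{-2}$, and the exponent $\mu$ is now known to be optimal for such steps [10, 11, 18]. Adaptive steps have reached the exponent $51/40$ [1].

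These results take the objective as given. A feasibility problem, however, comes without an objective, and (1.2) is only one possible choice. We show that another choice raises the exponent to $2$. We write down an equivalent SFP in $3N+2$ variables, whose gradient needs the same projections and matrix products as $\nabla f$, and apply (1.3) to it from an explicit starting point. The results are as follows.

- Six gradient steps with predetermined positive step sizes reproduce one inertial step exactly, for any prescribed momentum coefficients in $[0,1]$ over a finite horizon. One lifted problem serves for all these coefficients (Theorem 3.3).
- For consistent problems this gives the rate $O(K^{-2})$. With a Tikhonov term, the outputs also converge to $\tilde x$ (Theorem 3.4).
- For fixed $\alpha$, lifting $f_\alpha$ gives the time constant $O(\sqrt\kappa)$. Without lifting, the known lower bound with exponent $1/\mu\approx0.786$ applies even to consistent SFPs (Theorem 3.5 and Proposition 3.6).
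- The rate $O(K^{-2})$ extends to a lifting of any smooth convex function, given a bound on the norm of a minimizer (Theorem 4.1).

Three earlier ideas are related to ours. An accelerated method can be written as gradient descent on a function that changes at every iteration and depends on past iterates; see the account in [8, Section 4.5]. Arora, Cohen and Hazan [3] observed momentum-like effects of nonconvex overparameterization. Chatziafratis, Roughgarden and Wang [7] programmed online gradient descent through its sequence of losses. Here the lifted function is fixed, convex and globally smooth, and the momentum coefficients enter only through the step sizes.

Section 2 constructs the lifted problem and collects estimates for inertial sequences. Section 3 presents the algorithm and its rates. Section 4 treats general smooth convex functions, and Section 5 concludes.

## 2 Preliminaries

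For a nonempty closed convex set $\Omega$, we write $P_\Omega$ for the projection and $d_\Omega$ for the distance. The function $\frac12d_\Omega^2$ is convex, with $1$-Lipschitz gradient $I-P_\Omega$. A function is called $L$-smooth if its gradient is $L$-Lipschitz.

We use two standard facts about a convex $L$-smooth function $f$. First, if $x^+=x-\nabla f(x)/L$, then

$$f(x^+)\le f(y)+\tfrac L2\|x-y\|^2-\tfrac L2\|x^+-y\|^2\quad\text{for all }y. \tag{2.1}$$

Second, if $f\ge0$, then

$$\|\nabla f\|\le\sqrt{2Lf},\qquad \sqrt{2f}\ \text{ is }\sqrt L\text{-Lipschitz}. \tag{2.2}$$

The construction rests on the next lemma. It says that the sign of a large tolerance switches a constraint on or off exactly.

**Lemma 2.1.** *Let $\Omega^\uparrow=\{(y,s):d_\Omega(y)\le s\}$ and $\Gamma_\Omega=\frac12d_{\Omega^\uparrow}^2$. With $d=d_\Omega(y)$,*

$$\nabla\Gamma_\Omega(y,s)=\begin{cases}(0,0),& s\ge d,\\ (y-P_\Omega y,\ s),& s\le-d,\\ \frac{d-s}2\big((y-P_\Omega y)/d,\ -1\big),& |s|<d.\end{cases}$$

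*Proof.* The set $\Omega^\uparrow$ is closed and convex, and the first case is clear. Every $(y',s')\in\Omega^\uparrow$ satisfies

$$\langle y-P_\Omega y,y'-P_\Omega y\rangle\le\langle y-P_\Omega y,y'-P_\Omega y'\rangle\le ds'.$$

If $s\le-d$, it follows that $\langle(y-P_\Omega y,s),(y'-P_\Omega y,s')\rangle\le(d+s)s'\le0$. So the projection of $(y,s)$ is $(P_\Omega y,0)$.

If $|s|<d$, put $e=(y-P_\Omega y)/d$ and $m=(d+s)/2$. The point $a=(P_\Omega y+me,m)$ lies in $\Omega^\uparrow$, and $(y,s)-a=\frac{d-s}2(e,-1)$. Since $\langle(e,-1),(y',s')-a\rangle\le0$, the projection is $a$. □

The function $f$ in (1.2) has the form

$$f(x)=\tfrac12d_D^2(Bx),\qquad\|B\|^2\le L, \tag{2.3}$$

with $D=C\times Q$ and $Bx=(x,Ax)$. The lifting uses only (2.3). Set

$$\varepsilon=\frac1{100},\qquad c=\frac{\varepsilon}{\sqrt L},\qquad\varphi=c^2f,\qquad r=\sqrt{2\varphi},\qquad r_0=r(0).$$

Then $\varphi$ is $\varepsilon^2$-smooth and $r(x)=d_{cD}(cBx)$. The **lifted problem** is to find $v=(u,p,q,s,t)\in(\Re^N)^3\times\Re^2$ with

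$$r(u+p)\le s,\qquad s=0,\qquad\|(2p,q)\|\le t/2,\qquad\|p-q\|\le-t/4. \tag{2.4}$$

This is the SFP $\hat Av\in\hat Q$, with no further constraint on $v$, where

$$\hat Av=\Big(\big(cB(u+p),s\big),\ s/3,\ \big((2p,q),t/2\big),\ \big(p-q,-t/4\big)\Big),$$

$$\hat Q=(cD)^\uparrow\times\{0\}\times\{0\}^\uparrow\times\{0\}^\uparrow.$$

Its proximity function, formed as in (1.2), is

$$F(v)=\tfrac12d_{\hat Q}^2(\hat Av)=G(u+p,s)+\Psi(p,q,t), \tag{2.5}$$

where

$$G(x,s)=\Gamma_{cD}(cBx,s)+\frac{s^2}{18},\qquad\Psi(p,q,t)=\Gamma_{\{0\}}\big((2p,q),t/2\big)+\Gamma_{\{0\}}(p-q,-t/4).$$

By Lemma 2.1, evaluating $\nabla F$ requires one application each of $P_C$, $P_Q$, $A$ and $A^T$.

**Proposition 2.2.** (1) *$F$ is convex and $7$-smooth.*

(2) *The minimizers of $F$ are the points $(x,0,0,\frac9{11}r(x),0)$ with $x\in\arg\min f$. The solutions of (2.4) are the points $(x,0,0,0,0)$ with $f(x)=0$. For every $x$, $F(x,0,0,0,0)=\varphi(x)/2$.*

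(3) *With $m=8\max\{\|p\|,\|q\|\}$,*

$$\nabla G(x,s)=\begin{cases}(\nabla\varphi(x),\ 10s/9),& s\le-r(x),\\ (0,\ s/9),& s\ge r(x),\end{cases} \tag{2.6}$$

$$\nabla\Psi(p,q,t)=\begin{cases}(4p,\ q,\ t/4),& t\le-m,\\ (p-q,\ q-p,\ t/16),& t\ge m.\end{cases} \tag{2.7}$$

*Proof.* Part (1) follows from

$$\|\hat Av\|^2\le2\varepsilon^2\|u\|^2+(6+2\varepsilon^2)\|p\|^2+3\|q\|^2+\tfrac{10}9s^2+\tfrac5{16}t^2\le7\|v\|^2.$$

The last two constraints in (2.4) hold only when $(p,q,t)=0$, so $\Psi$ vanishes only there. For $|s|\le r(x)$, Lemma 2.1 gives $G(x,s)=(r(x)-s)^2/4+s^2/18$. Hence the strictly convex function $G(x,\cdot)$ has its minimum $r(x)^2/22$ at $s=9r(x)/11$. This proves (2).

Part (3) follows from Lemma 2.1, since $\|(2p,q)\|\le m/2$ and $\|p-q\|\le m/4$. □

We next describe the sequences that the gradient algorithm will reproduce. Given $\theta_k\in[0,1]$ and $\omega_k\in[\frac12,1]$, start from $y^0=d^0=0$ and put

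$$\begin{aligned}x^k&=y^k+d^k,& e^k&=d^k-\nabla f(x^k)/L,\\ y^{k+1}&=\omega_k(y^k+e^k),\qquad& d^{k+1}&=\omega_k\theta_ke^k.\end{aligned} \tag{2.8}$$

For $\omega_k\equiv1$ this is the usual inertial gradient method with momentum $\theta_k$. From now on, $x^k$ denotes this sequence. Note that $\nabla f/L=\nabla\varphi/\varepsilon^2$.

**Lemma 2.3.** *For every $k$, $\ \|d^k\|\le r_0/\varepsilon$, $\ r(x^k)\le2r_0$ and $\|\nabla\varphi(x^k)\|\le2\varepsilon r_0$.*

*Proof.* We claim that $r(y^k)^2+\varepsilon^2\|d^k\|^2\le r_0^2$. This holds for $k=0$. If it holds for $k$, then (2.1), applied to $\varphi$ with $x=x^k$ and $y=y^k$, gives

$$r(y^k+e^k)^2+\varepsilon^2\|e^k\|^2\le r_0^2.$$

The claim for $k+1$ follows because $r(y^{k+1})^2\le\omega_kr(y^k+e^k)^2+(1-\omega_k)r_0^2$ and $\|d^{k+1}\|^2\le\omega_k\|e^k\|^2$. Now apply (2.2). □

The following lemma uses the standard estimate for accelerated methods [14, 16]. For $\nu=0$ it is Nesterov's rate. Combining inertia with vanishing regularization is also known; see [4]. We include a proof because we need this particular form.

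**Lemma 2.4.** *Let $f$ be any convex $L$-smooth function that has a minimizer, and let $\tilde x$ be its minimizer of least norm. Take $\nu\in\{0,1\}$ and*

$$\theta_k=\frac k{k+3},\qquad\omega_k=\frac{k+3}{k+3+\nu}. \tag{2.9}$$

*Then the sequence (2.8) satisfies*

$$f(x^k)-\min f\le\frac{41L\|\tilde x\|^2}{(k+2)^2},\qquad k\ge1.$$

*If $\nu=1$, then also $x^k\to\tilde x$.*

*Proof.* Put $\tau_k=(2+\nu)/(k+2+\nu)$ and $\sigma_k=\nu/(k+2+\nu)$. Define $\bar y^0=0$, $\bar y^{k+1}=y^k+e^k$, and

$$\tau_kz^k=\frac{2y^k}{k+2}+d^k,\qquad\tau_k\bar z^k=\frac{2y^k}{k+2}+e^k. \tag{2.10}$$

We have $(1-\tau_k)\bar y^k=ky^k/(k+2)$ and $\tau_{k+1}z^{k+1}=(2y^k+(k+2)e^k)/(k+3+\nu)$. Therefore

$$x^k=(1-\tau_k)\bar y^k+\tau_kz^k,\quad\bar y^{k+1}=(1-\tau_k)\bar y^k+\tau_k\bar z^k,\quad z^{k+1}=(1-\sigma_k)\bar z^k. \tag{2.11}$$

Let $\Delta_k=f(\bar y^k)-\min f$ and

$$V_k=\frac{2(1-\tau_k)}{L\tau_k^2}\Delta_k+\|z^k-\tilde x\|^2.$$

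Apply (2.1) with $x=x^k$ and $y=(1-\tau_k)\bar y^k+\tau_k\tilde x$. By convexity,

$$\frac2{L\tau_k^2}\Delta_{k+1}+\|\bar z^k-\tilde x\|^2\le V_k. \tag{2.12}$$

Since $(k+1)(k+3+\nu)\le(k+2)(k+2+\nu)$, we have $(1-\tau_{k+1})/\tau_{k+1}^2\le(1-\sigma_k)/\tau_k^2$. Expanding $\|(1-\sigma_k)\bar z^k-\tilde x\|^2$ now gives

$$V_{k+1}\le(1-\sigma_k)V_k+\sigma_k\big(\|\tilde x\|^2-(1-\sigma_k)\|\bar z^k\|^2\big). \tag{2.13}$$

As $V_0=\|\tilde x\|^2$, it follows that $V_k\le\|\tilde x\|^2$ for all $k$. By (2.11) and (2.12),

$$z^k,\ \bar z^k,\ \bar y^k\ \text{ lie in the ball with center }\tilde x\text{ and radius }\|\tilde x\|. \tag{2.14}$$

Applying (2.2) to $f-\min f$, we obtain for $k\ge1$

$$\sqrt{2(f(x^k)-\min f)}\le\sqrt{2\Delta_k}+\sqrt L\,\tau_k\|z^k-\bar y^k\|\le\sqrt L\,\|\tilde x\|(\tau_{k-1}+2\tau_k)\le\frac{9\sqrt L\,\|\tilde x\|}{k+2}.$$

This proves the rate.

Now let $\nu=1$ and put $\delta_k=\langle\tilde x,\tilde x-\bar y^k\rangle$. The sequence $\bar y^k$ is bounded and its cluster points minimize $f$. Since $\tilde x$ is the projection of $0$ onto $\arg\min f$, we get $\limsup\delta_k\le0$. By (2.13) and (2.14),

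$$(k+3)V_{k+1}\le(k+2)V_k+2\langle\tilde x,\tilde x-\bar z^k\rangle+\frac{4\|\tilde x\|^2}{k+3}.$$

Moreover, $3\langle\tilde x,\tilde x-\bar z^k\rangle=(k+3)\delta_{k+1}-k\delta_k$ by (2.11). Summation yields

$$(n+2)V_n\le\frac23\Big(n\delta_n+2\sum_{k=1}^n\delta_k\Big)+O(\log n).$$

Thus $V_n\to0$, so $z^n$ and $\bar z^n$ tend to $\tilde x$. Since $\sum\tau_k=\infty$, (2.11) gives $\bar y^n\to\tilde x$ and then $x^n\to\tilde x$. □

## 3 Gradient algorithm and its rate of convergence

In this section we apply (1.3) to the lifted problem. The step sizes come in cycles of six. A long step records the gradient, three steps rescale $p$ and $q$, one step averages them, and the last step switches the original constraints on again.

**Algorithm 3.1.** Choose a horizon $n\in\{1,2,\dots\}\cup\{\infty\}$, and numbers $\theta_k\in[0,1]$, $\omega_k\in[\frac12,1]$ and $\Lambda_k\ge1$ such that

$$\Lambda_k=1+\theta_k\Lambda_{k+1}\quad(0\le k<n),\qquad\Lambda_n=1\ \text{ if }n<\infty. \tag{3.1}$$

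Put $b_k=1-1/\Lambda_k$ and $T_0=1$. For each $k<n$, let $\chi=0$ if $k=n-1$ and $\chi=1$ otherwise, and set

$$h_1=H=\omega_k\Lambda_k/\varepsilon^2,\qquad h_4=4(1+\chi/T_k),\qquad h_5=\tfrac12.$$

Let $h_2\le h_3$ be the roots of the monic quadratic polynomial $\pi$ with

$$\pi(\tfrac14)=\frac{b_kb_{k+1}}{8(4h_4-1)},\qquad\pi(1)=-\frac{2(1+b_k)b_{k+1}}{h_4-1}.$$

Then set

$$S=\Big(\frac{10H}9-\omega_k\Big)\prod_{i=2}^5\Big(1-\frac{h_i}9\Big),\qquad h_6=9\Big(1+\frac\chi S\Big),$$

$$T_{k+1}=\chi\Big(\frac H{16}-\omega_k\Big)\prod_{i=2}^3\Big(1-\frac{h_i}4\Big)\prod_{i=5}^6\Big(1-\frac{h_i}{16}\Big).$$

Define $\gamma_{6k+i-1}=h_i$ for $1\le i\le6$. Define $\alpha_{6k}=(1-\omega_k)/H$, and let all other $\alpha_j$ be zero.

Starting from $v^0=(0,0,0,-\rho,\rho)$ with $\rho=200r_0$, compute

$$v^{j+1}=v^j-\gamma_j\big(\nabla F(v^j)+\alpha_jv^j\big),\qquad0\le j<6n.$$

The numbers $\gamma_j$ and $\alpha_j$ are computed from $n$, $\theta_k$, $\omega_k$ and $\Lambda_k$ alone. For finite $n$, (3.1) determines the $\Lambda_k$.

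**Lemma 3.2.** *The step sizes are well defined and positive. In each cycle,*

$$H\ge5000,\quad\tfrac14\le h_2\le1\le h_3<3,\quad4\le h_4\le8,\quad S\ge H/17,\quad9\le h_6<10.$$

*If $\chi=1$, then $T_{k+1}\ge H/250$. Moreover,*

$$\prod_{i=2}^4(1-4h_i)=-2b_kb_{k+1},\qquad\prod_{i=2}^4(1-h_i)=2(1+b_k)b_{k+1}. \tag{3.2}$$

*Proof.* Assume inductively that $T_k\ge1$. The bounds on $H$ and $h_4$ are immediate. They give $0\le\pi(\frac14)\le\frac1{120}$ and $-\frac43\le\pi(1)\le0$. Hence

$$\pi(3)=\tfrac{11}2+\tfrac{11}3\pi(1)-\tfrac83\pi(\tfrac14)>0.$$

These signs show that the roots are real and lie in the stated intervals. The identities (3.2) follow from $16\pi(\frac14)=(1-4h_2)(1-4h_3)$ and $\pi(1)=(1-h_2)(1-h_3)$.

Next, $S\ge H\cdot\frac89\cdot\frac23\cdot\frac19\cdot\frac{17}{18}\ge H/17$, which gives the bound on $h_6$. Finally, if $\chi=1$, then

$$T_{k+1}\ge\frac H{17}\cdot\frac34\cdot\frac14\cdot\frac{31}{32}\cdot\frac38\ge\frac H{250}\ge1.\qquad\square$$

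**Theorem 3.3.** *Let $f$ have the form (2.3), and let $x^k$ be the inertial sequence (2.8). For every $k<n$, the components of the iterate $v^{6k}$ of Algorithm 3.1 satisfy $u+p=x^k$. If $n$ is finite, then*

$$v^{6n}=(x^n,0,0,0,0).$$

*Proof.* Put $u^k=y^k+\Lambda_kd^k$ and $w^k=-(\Lambda_k-1)d^k$, so that $u^k+w^k=x^k$. We prove by induction on $k<n$ that

$$v^{6k}=(u^k,w^k,w^k,-\rho,\rho T_k),\qquad\rho T_k\ge8\|w^k\|. \tag{3.3}$$

This holds for $k=0$. Assume it for $k$, and write $g=\nabla\varphi(x^k)$ and $\omega=\omega_k$. By (2.8) and (3.1),

$$\begin{aligned}u^{k+1}&=\omega(y^k+\Lambda_ke^k)=\omega u^k-Hg,\\ w^{k+1}&=-b_{k+1}(\Lambda_k-1)\omega e^k=b_{k+1}(\omega w^k+b_kHg).\end{aligned} \tag{3.4}$$

We first compute the cycle using the branches of (2.6) and (2.7) shown below. Afterwards we check that each computed point lies in the region where the branch used at it is valid. It then follows, one step at a time, that the computed points are the true iterates.

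| Step $i$ | Branch for $(s,t)$ | Effect on $(u,p,q)$ | Factor on $s$ | Factor on $t$ |
|---|---|---|---|---|
| $1$ | $(-,+)$ | becomes $(u^{k+1},\ \omega w^k-Hg,\ \omega w^k)$ | $\omega-10H/9$ | $\omega-H/16$ |
| $2,3,4$ | $(+,-)$ | $p\mapsto(1-4h_i)p$, $\ q\mapsto(1-h_i)q$ | $1-h_i/9$ | $1-h_i/4$ |
| $5$ | $(+,+)$ | $p$ and $q$ become $(p+q)/2$ | $1-h_5/9$ | $1-h_5/16$ |
| $6$ | $(+,+)$ | none | $1-h_6/9$ | $1-h_6/16$ |

In steps 1 and 6 we have $p=q$, so $\nabla\Psi$ does not move $p$ or $q$. By (3.2) and (3.4), the mean formed in step 5 is

$$-b_kb_{k+1}(\omega w^k-Hg)+(1+b_k)b_{k+1}\omega w^k=w^{k+1}.$$

Also $T_k(1-h_4/4)=-\chi$ and $S(1-h_6/9)=-\chi$. Hence the cycle ends at

$$(u^{k+1},w^{k+1},w^{k+1},-\chi\rho,\rho T_{k+1}). \tag{3.5}$$

We now check the branches. Those of step 1 are valid by (3.3), since $r(x^k)\le2r_0\le\rho$.

Let $p_i,q_i,s_i,t_i$ be the values computed after step $i$. Lemma 2.3 gives $\|q_1\|\le\varepsilon Hr_0$ and $\|p_1\|\le3\varepsilon Hr_0$. After steps 2, 3 and 4, the accumulated factors on $p_1$ have absolute values at most $3$, $\frac2{15}$ and $2$. Those on $q_1$ have absolute values at most $\frac34$, $\frac43$ and $4$. Therefore

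$$\max\{\|p_i\|,\|q_i\|\}\le9\varepsilon Hr_0,\qquad1\le i\le6. \tag{3.6}$$

For $1\le i\le5$, we have $u^{k+1}+p_i=x^{k+1}-w^{k+1}+p_i$. So

$$r(u^{k+1}+p_i)\le2r_0+18\varepsilon^2Hr_0\le\rho H/17\le\rho S\le s_i. \tag{3.7}$$

Thus the second branch of (2.6) applies in steps 2 to 6.

Next, (3.6) gives $8\max\{\|p_i\|,\|q_i\|\}\le0.72Hr_0\le\rho H/250$. For $i=1,2,3$,

$$-t_i\ge\rho T_k\cdot\frac H{17}\cdot\frac34\cdot\frac14\ge\frac{\rho H}{250},$$

so the first branch of (2.7) applies in steps 2 to 4.

If $\chi=1$, then $t_i\ge\rho T_{k+1}\ge\rho H/250$ for $i=4,5,6$. This validates steps 5 and 6 and, with (3.5), proves (3.3) for $k+1$.

If $\chi=0$, then $b_{k+1}=b_n=0$. Hence $(p_i,q_i,t_i)=0$ for $i\ge4$, and the second branch of (2.7) again applies. In this case (3.5) equals $(x^n,0,0,0,0)$. □

For the coefficients (2.9), a solution of (3.1) is

$$\Lambda_k=\frac{k+2}2\Big(1-\frac{k(k+1)}{(n+1)(n+2)}\Big), \tag{3.8}$$

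read as $(k+2)/2$ when $n=\infty$. We can now state the main result.

**Theorem 3.4.** *Suppose that the SFP (1.1) is consistent, with minimum-norm solution $\tilde x$, and put $\tilde v=(\tilde x,0,0,0,0)$. Run Algorithm 3.1 with (2.9) and (3.8), so that $\gamma_j>0$ and $\alpha_j\ge0$ depend only on $j$, $n$ and $\nu$. Then $\tilde v$ is the minimum-norm solution of (2.4), $\|v^0-\tilde v\|\le3\|\tilde x\|$, and the following hold.*

(i) *For finite $n$, the last iterate is $v^{6n}=(x^n,0,0,0,0)$, and*

$$f(x^n)\le\frac{41(1+\|A\|^2)\|\tilde x\|^2}{(n+2)^2},\qquad F(v^{6n})\le\frac{\|\tilde x\|^2}{400(n+2)^2}.$$

(ii) *For $n=\infty$, the point $x^k=u+p$ read from $v^{6k}$ satisfies the first bound in* (i)*, with $k$ in place of $n$, for every $k\ge1$.*

(iii) *If $\nu=0$, all $\alpha_j$ vanish, so the algorithm is gradient descent on the fixed function $F$.*

(iv) *If $\nu=1$, the outputs $x^n$ in* (i) *and the points $x^k$ in* (ii) *converge to $\tilde x$.*

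*Proof.* We have $r_0\le r(\tilde x)+\varepsilon\|\tilde x\|=\varepsilon\|\tilde x\|$. Thus $\rho\le2\|\tilde x\|$ and $\|v^0-\tilde v\|^2=\|\tilde x\|^2+2\rho^2\le9\|\tilde x\|^2$. The remaining claims follow from Theorem 3.3, Lemma 2.4 and Proposition 2.2(2). □

We turn to the computation of the minimizer $x_\alpha$ of $f_\alpha$ for fixed $\alpha>0$. This function also has the form (2.3), with $D=C\times Q\times\{0\}$, $Bx=(x,Ax,\sqrt\alpha\,x)$, and $L+\alpha$ in place of $L$.

**Theorem 3.5.** *Let $\kappa=(L+\alpha)/\alpha$ and $n<\infty$. Apply Algorithm 3.1 to the lifting of $f_\alpha$, with $\omega_k\equiv1$, $\theta_k=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for $k<n-1$, and $\theta_{n-1}=0$. This is gradient descent on a fixed function, and $v^{6n}=(x^n,0,0,0,0)$ with*

$$\|x^n-x_\alpha\|^2\le(\kappa+1)(1-\kappa^{-1/2})^n\|x_\alpha\|^2.$$

*Proof.* Theorem 3.3 applies. Here $x^n=y^n$ is the $n$th iterate of Nesterov's constant-momentum scheme, which satisfies [14, Section 2.2.1]

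$$f_\alpha(y^n)-f_\alpha(x_\alpha)\le(1-\kappa^{-1/2})^n\Big(f_\alpha(0)-f_\alpha(x_\alpha)+\frac\alpha2\|x_\alpha\|^2\Big).$$

Use $\alpha$-strong convexity on the left and $(L+\alpha)$-smoothness on the right. □

The next proposition shows that this gain comes from the lifting. Without it, the functions $f_\alpha$ are as hard as general strongly convex functions.

**Proposition 3.6.** *Fix $0<\alpha<\frac14$, $\delta>0$ and a list of $K$ step sizes. Suppose that, for every consistent SFP with $\|A\|\le1$ in every dimension, gradient descent on $f_\alpha$ from $0$ with these steps multiplies the squared distance to $x_\alpha$ by at most $\delta$. Then the same steps give this guarantee, from any starting point, for every $2\alpha$-strongly convex and $\frac12$-smooth function $\Phi$.*

*Proof.* Translate the starting point to $0$. For $0<\beta\le1$, put

$$J(x,\lambda)=\Phi(x)-\tfrac\alpha2\|x\|^2+\beta\log(1+e^\lambda),\qquad\lambda\in\Re.$$

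This function is strictly convex and $\frac12$-smooth. Let $X_i$ be the distinct points among the minimizer of $J+\frac\alpha2\|\cdot\|^2$ and the $K+1$ gradient iterates for that function from $0$. Put $g_i=\nabla J(X_i)$ and $\psi_i=J(X_i)-\frac12\|g_i\|^2$. The $g_i$ are distinct. The standard inequality $J(X_i)\ge J(X_j)+\langle g_j,X_i-X_j\rangle+\|g_i-g_j\|^2$ becomes

$$\psi_i-\psi_j\ge\langle g_j,(X_i-g_i)-(X_j-g_j)\rangle+\tfrac12\|g_i-g_j\|^2.$$

Set $a_i=(g_i,m+\psi_i/m)$ and $Y_i=(X_i,0)-a_i$. If $m$ is large, then for all $i\ne j$,

$$\langle a_j,Y_i-Y_j\rangle\le-\tfrac12\|g_i-g_j\|^2-\psi_j(\psi_i-\psi_j)/m^2<0.$$

Let $C$ be the whole space, $AX=(X,0)$, and $Q=\{Y:\langle a_j,Y-Y_j\rangle\le0\text{ for all }j\}$. Then $P_Q(AX_i)=Y_i$, so $\nabla f(X_i)=g_i$. Every $g_j$ has a positive $\lambda$-component. Hence $A(0,\lambda)\in Q$ for sufficiently negative $\lambda$, and this SFP is consistent.

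Its function $f_\alpha$ has the same iterates and minimizer as $J+\frac\alpha2\|\cdot\|^2$. Their $x$-components are the iterates and minimizer of $\Phi$, and the $\lambda$-component of the minimizer has absolute value at most $\beta/\alpha$. Apply the hypothesis and let $\beta\to0$. □

**Remark 3.7.** By [10, 11], a predetermined nonnegative schedule needs $\bar\kappa^{1/\mu-o(1)}\log(1/\delta)$ steps to guarantee a small factor $\delta$ on all smooth strongly convex functions of condition number $\bar\kappa$. Proposition 3.6 transfers this bound, with $\bar\kappa=1/(4\alpha)$, to gradient descent on $f_\alpha$ for consistent SFPs with $\|A\|\le1$. After lifting, $O(\alpha^{-1/2}\log(1/(\alpha\delta)))$ steps suffice by Theorem 3.5.

## 4 Extension to smooth convex functions

The form (2.3) was needed only to build a function $G$ with property (2.6). We now construct a substitute for a general objective.

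Let $f$ be convex and $L$-smooth, and suppose that it has a minimizer of norm at most a known number $R>0$. Put

$$\varphi(x)=\varepsilon^2\Big(\frac{f(Rx)-f(0)}{LR^2}+\frac12\Big),\qquad r=\sqrt{2\varphi}.$$

Then $\varphi$ is convex and $\varepsilon^2$-smooth, and $r_0=\varepsilon$. It is nonnegative because $f(0)-\min f\le LR^2/2$. Keep $\Psi$ as before, and define $F(v)=G(u+p,s)+\Psi(p,q,t)$ with

$$G(x,s)=\max_{0\le m\le1}\Big\{(1-m^2)\varphi(x)+ms-\frac{m^2}2\Big\}+\frac59\min\{s,0\}^2+\frac1{18}\max\{s-9,0\}^2. \tag{4.1}$$

**Theorem 4.1.** *Under these assumptions, $F$ is convex and $11$-smooth. Its minimizers are the points $(x/R,0,0,0,0)$ with $x\in\arg\min f$. Given $f(0)$, its gradient requires one value and one gradient of $f$.*

*Let $\tilde x$ be the least-norm minimizer of $f$. Run Algorithm 3.1 on $F$ from $v^0=(0,0,0,-2,2)$, with finite $n$ and the parameters of Theorem 3.4. Then $v^{6n}=(x^n,0,0,0,0)$ and*

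$$f(Rx^n)-\min f=\frac{LR^2}{\varepsilon^2}\big(F(v^{6n})-\min F\big)\le\frac{41L\|\tilde x\|^2}{(n+2)^2}.$$

*For $\nu=0$ the algorithm is gradient descent on $F$. For $\nu=1$ we also have $Rx^n\to\tilde x$.*

*Proof.* The first term of (4.1) is a maximum of convex functions. Write $a=1+2\varphi(x)$. The unique maximizer is $m=P_{[0,1]}(s/a)$, so this term has gradient $((1-m^2)\nabla\varphi(x),m)$.

This gradient is locally Lipschitz. Along a segment traversed at unit speed, its derivative is, almost everywhere,

$$\big((1-m^2)(\nabla\varphi)',\,0\big)+m'\zeta,\qquad\zeta=(-2m\nabla\varphi,\,1),$$

where $|m'|\le\|\zeta\|/a$. By (2.2), $\|\zeta\|^2\le1+8\varepsilon^2\varphi\le a$. So the first term is $(1+\varepsilon^2)$-smooth, and $G$ is $2.2$-smooth. Since $\Psi$ is $6$-smooth and $2\cdot2.2+6<11$, $F$ is $11$-smooth.

We have $G(x,s)\ge\varphi(x)$, with equality exactly when $s=0$. This identifies the minimizers of $F$ and gives $F(x,0,0,0,0)=\varphi(x)$.

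Let $x^k$ be the sequence (2.8) for $\varphi$, with $\varepsilon^2$ in place of $L$. The proof of Lemma 2.3 used only that $\varphi$ is nonnegative, convex and $\varepsilon^2$-smooth, so that lemma still holds. The first formula in (2.6) now holds for all $s\le0$, and the second holds for $s\ge\max\{9,1+r(x)^2\}$. The proof of Theorem 3.3 therefore applies once (3.7) is replaced by

$$s_i\ge\max\{9,\ 1+r(u^{k+1}+p_i)^2\},\qquad1\le i\le5. \tag{4.2}$$

To check this, note that the least-norm minimizer of $\varphi$ has norm at most $1$. Also $\Lambda_k\le(k+2)/2$ and $(k+2)\tau_k\le3$. By (2.10) and (2.14),

$$\|Hg\|\le\Lambda_k\tau_k\|z^k-\bar z^k\|\le3,\qquad\|w^k\|\le\frac{k+2}2\|d^k\|\le\frac32\|z^k\|+\|y^k\|\le5.$$

Thus $\|p_1\|\le8$, and $\|p_i\|\le24$ throughout the cycle. It follows that

$$r(u^{k+1}+p_i)\le r(x^{k+1})+\varepsilon(\|w^{k+1}\|+\|p_i\|)\le31\varepsilon<1.$$

On the other hand, $s_i\ge2H/17>9$. This proves (4.2), and hence $v^{6n}=(x^n,0,0,0,0)$. Lemma 2.4, applied to $\varphi$, gives the rate and the convergence. □

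**Remark 4.2.** Theorem 4.1 does not contradict [10, 12, 18], because the lifted functions form a proper subclass of the smooth convex functions. It shows that this subclass contains an equivalent of every smooth convex problem with a minimizer of norm at most $R$, and that on it the exponent $2$ is attained from the stated starting point.

## 5 Conclusions

We have given one lifting of the SFP on which the gradient algorithm (1.3), with predetermined parameters, reproduces inertial methods at six steps per iteration. For consistent problems it attains the optimal order $O(n^{-2})$, and with regularization its outputs converge to the minimum-norm solution. The same holds for smooth convex minimization when a bound on the norm of a minimizer is known. The known limit on step-size acceleration therefore depends on how a problem is formulated.

The results assume the stated starting point and exact arithmetic. The estimates concern the last iterate of a finite run, or the point $u+p$ at every sixth iterate of an infinite run. In an infinite run the tolerances $s$ and $t$ keep oscillating. The algorithm is not cheaper than the inertial method it reproduces. We do not know whether there is a lifting that works from every starting point, or one that adds only linear equations.
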